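# An elementary proof of the Bahadur slope bounds for the Lilliefors and the Cramér–von Mises tests of normality

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of Arcones' bounds on the Bahadur slope of the Lilliefors and Cramér–von Mises tests of normality. It uses no large deviation theorem, and it shows that the bounds are minimal Kullback–Leibler divergences over laws with mean zero and variance one.

## 1. Introduction

Let $X_1,\dots,X_n$ be a random sample from an unknown c.d.f. $F$, and consider the problem

$$H_0: F \text{ is normal},\quad\text{versus}\quad H_1: F\text{ is not normal}.$$

Write $F_n$ for the empirical c.d.f., $\bar X_n$ for the sample mean, $s_n^2$ for the sample variance with divisor $n-1$, and $\Phi$ for the standard normal c.d.f. The classical tests compare $\Phi$ with $F_n^*(t):=F_n(\bar X_n+s_nt)$, and reject when a discrepancy $T_n:=D(F_n^*)$ is large. The weighted form of the test of Lilliefors [14] uses

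$$(1.1)\qquad D^{\rm Li}(K):=\sup_{t\in\mathbb R}|K(t)-\Phi(t)|\,\psi(t),$$

with $\psi:\mathbb R\to\mathbb R$ bounded. The Cramér–von Mises test, weighted as in Anderson and Darling [1], uses

$$(1.2)\qquad D^{\rm AD}(K):=\int_{-\infty}^\infty [K(t)-\Phi(t)]^2\,\psi(\Phi(t))\,d\Phi(t),$$

with $\psi\ge0$ and $\int_0^1\psi<\infty$. From now on $D$ is either functional. In both cases there is a constant $C$ such that, for all c.d.f.'s $K$ and $K'$,

$$(1.3)\qquad |D(K)-D(K')|\le C\sup_t|K(t)-K'(t)|.$$

Let $P$ and $E$ refer to standard normal data, and put $H_n(u):=P\{T_n\ge u\}$. By location and scale invariance, the $p$-value of the test is $H_n(T_n)$. The Bahadur slope at an alternative $F$ is the a.s. limit of $-2n^{-1}\ln H_n(T_n)$ for data drawn from $F$, when this limit exists. See Bahadur [6] and Nikitin [16] for the general theory, and Hoadley [11] for uniformly continuous functionals of $F_n$ with no estimated parameters.

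For (1.1) and (1.2), Arcones [5, Theorems 2.2 and 2.3] bounded the slope from both sides by means of a variational problem on the dual of an Orlicz space. His proof combines a characterization of the large deviation principle (LDP) for empirical processes [3], an exponential equicontinuity criterion and an extended contraction principle [2], the multivariate Cramér theorem, and Orlicz space lemmas from [4]. Milošević, Nikitin and Obradović [15] note the complicated form of the bounds and work with approximate slopes instead.

We know of no other proof. The nearest general results are the extension of Sanov's theorem by Léonard and Najim [13], and the LDP for the empirical measure of a random point on a sphere (Ben Arous, Dembo and Guionnet [8]; Kim and Ramanan [12]). A proof based on these would again pass through an infinite dimensional LDP.

Our proof needs only Jensen's inequality, the law of large numbers, Pólya's theorem on uniform convergence, and the independence of the studentized residuals from $(\bar X_n,s_n)$. For the upper bound we condition on a rare event and take the law of the first observation, an idea of Csiszár [9]. The event depends only on the residuals, so conditioning on it does not disturb $(\bar X_n,s_n)$. The conditional law therefore has mean zero and variance one, and large deviations of the estimators never have to be studied. For the lower bound we use Cramér's change of measure, with a quadratic regularization familiar from proofs of his theorem (see Chapter 2 of [10]). The passage from these two bounds to the slope is Bahadur's [6].

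Section 2 states the results. Section 3 gives an example showing that a continuity assumption, used but not stated in Theorem 2.2 of [5], cannot be dropped altogether. Section 4 contains the proofs.

## 2. Main results

We first recall the rate function of [5]. Let $X$ be standard normal. Let $\mathcal L$ be the space of measurable $f:\mathbb R\to\mathbb R$ with $Ee^{\lambda|f(X)|}<\infty$ for some $\lambda>0$, normed by

$$N(f):=\inf\{\lambda>0:E\,\Upsilon(f(X)/\lambda)\le1\},\qquad \Upsilon(x):=e^{|x|}-|x|-1.$$

Put $\Lambda(f):=\ln Ee^{f(X)}$ and, for $l$ in the dual space $\mathcal L^*$,

$$(2.1)\qquad J(l):=\sup_{f\in\mathcal L}\,\big(l(f)-\Lambda(f)\big).$$

For $l$ with $J(l)<\infty$, and with $g(s):=s$, define

$$F_l(t):=l(I_{(-\infty,t]}),\qquad \mu_l:=l(g),\qquad \sigma_l^2:=l(g^2)-\mu_l^2,\qquad F_l^*(t):=F_l(\mu_l+\sigma_lt).$$

Lemma 4.1 shows that $F_l^*$ is a continuous c.d.f. With $\inf\emptyset=\infty$, let

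$$(2.2)\qquad G(u):=\inf\{J(l):\ l\in\mathcal L^*,\ J(l)<\infty,\ D(F_l^*)\ge u\},\qquad u\in\mathbb R.$$

For the two choices of $D$, this is the function $G^{\rm Li}$ or $G^{\rm AD}$ of [5] (where $F_0=\Phi$).

For the upper bound a much smaller class of functionals suffices. Let $\mathcal Q$ be the set of probability measures with mean $0$, variance $1$, and a bounded density with respect to the standard normal law. Write $Q(f):=\int f\,dQ$. Since $\Upsilon(x)\ge x^2/2$, we have $E|f(X)|\le 2N(f)$, so each $Q\in\mathcal Q$ belongs to $\mathcal L^*$. Its c.d.f. $F_Q$ is already standardized. Hence

$$(2.3)\qquad G_0(u):=\inf\{J(Q):\ Q\in\mathcal Q,\ D(F_Q)\ge u\}\ \ge\ G(u).$$

Both $G$ and $G_0$ are nondecreasing. The next two lemmas describe $T_n$ under the null hypothesis.

**Lemma 2.1.** *If $J(l)<\infty$ and $D(F_l^*)>v$, then*

$$\liminf_{n\to\infty}n^{-1}\ln P\{T_n>v\}\ge-J(l).$$

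*In particular, $\liminf_{n}n^{-1}\ln H_n(v)\ge-G(w)$ whenever $v<w$.*

**Lemma 2.2.** *If $u<v$, then*

$$\limsup_{n\to\infty}n^{-1}\ln H_n(v)\le-G_0(u)\le -G(u).$$

They give Theorems 2.2 and 2.3 of [5] together.

**Theorem 2.1.** *Let $\{X_j\}$ be i.i.d. with a c.d.f. $F$ having mean $\mu_F$ and variance $\sigma_F^2\in(0,\infty)$. Put $F^*(t):=F(\mu_F+\sigma_Ft)$ and $\tau:=D(F^*)$. Assume that $F$ is continuous or, when $D=D^{\rm Li}$, only that $\psi$ is continuous at each jump of $F^*$. Then, almost surely,*

$$(2.4)\qquad -G(\tau+)\le\liminf_{n\to\infty}n^{-1}\ln H_n(T_n)\le\limsup_{n\to\infty}n^{-1}\ln H_n(T_n)\le-G(\tau-).$$

The following by-product is not needed for the theorem.

**Corollary 2.1.** *(i) For every $u$, $G(u\pm)=G_0(u\pm)$, and*

$$G_0(u)=\inf\Big\{\int\ln\frac{dQ}{d\Phi}\,dQ:\ Q\in\mathcal Q,\ D(F_Q)\ge u\Big\}.$$

*(ii) $G$ is left continuous. Consequently $\limsup_n n^{-1}\ln H_n(u)\le-G(u)$ for every $u$.*

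By part (i), the bounds (2.4) can be written without any Orlicz space. Part (ii) and Lemma 2.1 also recover the bounds under the null hypothesis in [5, Lemma 2.1], and their analogue for (1.2).

## 3. An example

Theorem 2.3 of [5] assumes that $F$ is continuous. The statement of Theorem 2.2 there omits this assumption, although its proof uses it. Theorem 2.1 above covers every continuous $F$, and also every discontinuous $F$ for which $F^*$ and $\psi$ have no common discontinuity. In the remaining case (2.4) can fail.

Take $D=D^{\rm Li}$ with $\psi=I_{\{0\}}$, and let $F$ give masses $1/2,1/4,1/4$ to the points $-1,0,2$. Then $\mu_F=0$, $\tau=1/4$ and $T_n=|F_n(\bar X_n)-1/2|$. A nondegenerate centered random walk is a.s. negative infinitely often. Thus $-1<\bar X_n<0$ along a subsequence, and along it $T_n=|F_n(-1)-1/2|\to0$. By Lemma 2.1,

$$\limsup_{n\to\infty} n^{-1}\ln H_n(T_n)\ge-G(0+)\quad\text{a.s.}$$

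Let $Q\in\mathcal Q$ be the standardized Beta$(2,1)$ law, for which $F_Q(0)=4/9$. The mixture $(1-\varepsilon)\Phi+\varepsilon Q$ has $D=\varepsilon/18$ and, by convexity, $J\le\varepsilon J(Q)<\infty$. So $G(0+)=0$.

On the other hand, Pinsker's inequality $\int\ln(dQ/d\Phi)\,dQ\ge2(F_Q(0)-1/2)^2$ holds for every $Q\in\mathcal Q$. With Corollary 2.1 it gives $G(\tau-)\ge1/8$. The last inequality in (2.4) would therefore read $0\le-1/8$.

## 4. Proofs

We begin with two elementary facts. The first contains the usual entropy inequality, and takes the place of the Orlicz norm computation in [5].

**Lemma 4.1.** *Let $J(l)<\infty$. Then $F_l$ is a continuous c.d.f. and $\sigma_l^2>0$. Moreover, if $0<p<1$ and $B$ is a Borel set with $P\{X\in B\}\le p$, then*

$$(4.1)\qquad 0\le l(I_B)\le\frac{J(l)+\ln2}{\ln(1/p)}.$$

*Proof.* We make three choices of $f$ in the inequality $l(f)\le J(l)+\Lambda(f)$.

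Constants give $\lambda(l(1)-1)\le J(l)$ for all real $\lambda$, so $l(1)=1$.

Next take $f=-\lambda h$ with $0\le h\in\mathcal L$, and let $\lambda\to\infty$. Since $\Lambda(f)\le0$, we get $l(h)\ge0$. If $h>0$ a.e., then $\Lambda(f)\to-\infty$, which forces $l(h)>0$. In particular $\sigma_l^2=l((g-\mu_l)^2)>0$.

Finally, $f=\ln(1/p)\,I_B$ has $\Lambda(f)\le\ln2$, which gives (4.1). Applied to intervals and half-lines, (4.1) shows that $F_l$ is nondecreasing and continuous, with limits $0$ and $1$. □

**Lemma 4.2.** *Let $K,K_1,K_2,\dots$ be c.d.f.'s, with $K$ continuous and $K_k(q)\to K(q)$ for every rational $q$. If $a_k\to a$ and $b_k\to b>0$, then*

$$D\big(K_k(a_k+b_k\,\cdot)\big)\to D\big(K(a+b\,\cdot)\big).$$

*In particular, for i.i.d. data from a continuous c.d.f. $F$ with finite variance,*

$$(4.2)\qquad T_n\to D(F^*)\quad\text{a.s.}$$

*Proof.* For rationals $q<a+bt<r$, eventually $K_k(q)\le K_k(a_k+b_kt)\le K_k(r)$. So $K_k(a_k+b_kt)\to K(a+bt)$ for each $t$. By Pólya's theorem, c.d.f.'s that converge pointwise to a continuous c.d.f. converge uniformly. Now apply (1.3). The strong law of large numbers then gives (4.2). □

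*Proof of Lemma 2.1.* Let $h_1=g$ and $h_2=g^2$, and let $h_3,h_4,\dots$ list the functions $I_{(-\infty,q]}$ with $q$ rational. For $k\ge2$ and $\theta\in\mathbb R^k$, put $f_\theta:=\sum_{i\le k}\theta_ih_i$ and

$$R(\theta):=l(f_\theta)-\Lambda(f_\theta)-|\theta|^2/k.$$

The function $R$ is smooth on the open half-space $\{\theta_2<1/2\}$ and equals $-\infty$ elsewhere. It is upper semicontinuous by Fatou's lemma. Also $R(0)=0$ and $R(\theta)\le J(l)-|\theta|^2/k$. Hence $R$ attains its maximum at a point $\theta$ of that half-space, and $|\theta|^2\le kJ(l)$.

For this $\theta$, let $Q_k$ have density $p_k:=\exp(f_\theta-\Lambda(f_\theta))$ with respect to the standard normal law. It has a continuous c.d.f. and finite variance. The equation $\nabla R(\theta)=0$ reads

$$l(h_i)-Q_k(h_i)=2\theta_i/k,\qquad i\le k.$$

Therefore $|l(h_i)-Q_k(h_i)|\le2\sqrt{J(l)/k}$ for $i\le k$, and

$$(4.3)\qquad Q_k(\ln p_k)=l(f_\theta)-2|\theta|^2/k-\Lambda(f_\theta)\le J(l).$$

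By Lemmas 4.1 and 4.2, $D(F_{Q_k}^*)\to D(F_l^*)$, so we may fix $k$ with $D(F^*_{Q_k})>v$. For $\varepsilon>0$ let

$$A_n:=\Big\{T_n>v,\ \ \sum_{j\le n}\ln p_k(X_j)\le n(J(l)+\varepsilon)\Big\}.$$

By (4.2), (4.3) and the law of large numbers, $Q_k^{\otimes n}(A_n)\to1$. The second condition in $A_n$ bounds the likelihood ratio, so $P(A_n)\ge e^{-n(J(l)+\varepsilon)}Q_k^{\otimes n}(A_n)$. Since $\varepsilon$ is arbitrary, the lemma follows. □

*Proof of Lemma 2.2.* The function $F_n^*$ is the empirical c.d.f. of the residuals $(X_j-\bar X_n)/s_n$. Under $P$ the vector of residuals is independent of $(\bar X_n,s_n)$, a standard case of Basu's theorem [7]. Indeed, $(X_j-\bar X_n)_{j\le n}$ is a standard normal vector in a hyperplane, independent of $\bar X_n$, and its direction is independent of its length.

Fix a real number $c<G_0(u)$, and an integer $m>3$ with

$$(4.4)\qquad C\,\frac{c+\ln2}{\ln(m/3)}<v-u.$$

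Let $t_i:=\Phi^{-1}(i/m)$ for $0<i<m$, with $t_i:=-\infty$ for $i\le0$ and $t_i:=\infty$ for $i\ge m$. We need only consider those $n$ with $H_n(v)>0$. The vector $(F_n^*(t_i))_{0\le i\le m}$ takes at most $(n+1)^m$ values. So there are numbers $\kappa_i$ such that

$$A:=\{T_n\ge v,\ F_n^*(t_i)=\kappa_i\text{ for }0\le i\le m\}\quad\text{satisfies}\quad H_n(v)\le(n+1)^mP(A).$$

Let $Q$ be the law of $X_1$ given $A$. Its density with respect to the standard normal law is at most $1/P(A)$. Since $A$ is invariant under permutations of the sample,

$$(4.5)\qquad Q(f)=E\Big[n^{-1}\sum_{j\le n}f(X_j)\,\Big|\,A\Big],\qquad f\in\mathcal L.$$

By Jensen's inequality, $e^{nQ(f)}\le E[e^{\sum_jf(X_j)}\mid A]\le e^{n\Lambda(f)}/P(A)$. Thus $P(A)\le e^{-nJ(Q)}$, and

$$(4.6)\qquad H_n(v)\le(n+1)^me^{-nJ(Q)}.$$

We now use twice that $A$ is independent of $(\bar X_n,s_n)$. First, for $f=g$ and $f=g^2$ the average in (4.5) is a function of $(\bar X_n,s_n)$. So $Q(g)=0$ and $Q(g^2)=1$, and hence $Q\in\mathcal Q$.

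Second, let $B$ be the event that $\bar X_n+s_nt_i\notin[t_{i-1},t_{i+1}]$ for some $0<i<m$. Then $\varepsilon_n:=P(B\mid A)=P(B)\to0$ by the law of large numbers. On $A$ we have $F_n(t_{i-1})-I_B\le\kappa_i\le F_n(t_{i+1})+I_B$, trivially so for $i=0$ and $i=m$. Taking expectations given $A$,

$$F_Q(t_{i-1})-\varepsilon_n\le\kappa_i\le F_Q(t_{i+1})+\varepsilon_n,\qquad 0\le i\le m.$$

If $t_i\le t\le t_{i+1}$, then $\kappa_i\le F_n^*(t)\le\kappa_{i+1}$ on $A$. So, on $A$, (4.1) gives

$$|F_n^*(t)-F_Q(t)|\le F_Q(t_{i+2})-F_Q(t_{i-1})+\varepsilon_n\le\frac{J(Q)+\ln2}{\ln(m/3)}+\varepsilon_n.$$

Suppose that $n$ is large and $J(Q)\le c$. Since $D(F_n^*)\ge v$ on $A$, the last display, (1.3) and (4.4) give $D(F_Q)\ge u$. Then $G_0(u)\le J(Q)\le c$, contrary to the choice of $c$. So $J(Q)>c$ for all large $n$, and (4.6) yields $\limsup_n n^{-1}\ln H_n(v)\le-c$. Let $c\uparrow G_0(u)$. □

*Proof of Theorem 2.1.* Let $F$ be continuous. By (4.2), $T_n\to\tau$ a.s. Since $H_n$ is nonincreasing, for each $\delta>0$ we eventually have

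$$H_n(\tau+\delta)\le H_n(T_n)\le H_n(\tau-\delta).$$

By Lemmas 2.1 and 2.2, all limit points of $n^{-1}\ln H_n(T_n)$ lie between $-G(\tau+2\delta)$ and $-G(\tau-2\delta)$. Letting $\delta\downarrow0$ proves (2.4).

For the extension to discontinuous $F$, with $D=D^{\rm Li}$, we only have to check that $T_n\to\tau$ a.s. still holds. Put

$$\alpha_n(t):=\frac{\bar X_n-\mu_F+s_nt}{\sigma_F},\qquad w_n:=|F^*\circ\alpha_n-\Phi|\,\psi,\qquad w:=|F^*-\Phi|\,\psi.$$

Almost surely, the coefficients of $\alpha_n$ tend to those of the identity and, by the Glivenko–Cantelli theorem, $T_n-\sup w_n\to0$. Let $y_n\to y\in[-\infty,\infty]$, possibly along a subsequence, so that $\alpha_n(y_n)\to y$ too. If $y$ is not a jump of $F^*$, then $w_n(y_n)-w(y_n)\to0$. If it is a jump, then $w_n(y_n)-w(\alpha_n(y_n))\to0$, because $\Phi$ and $\psi$ are continuous at $y$.

Taking the $y_n$ to be near-maximizers of $w_n$ gives $\limsup T_n\le\sup w=\tau$. For real $y$, taking $y_n=y$ in the first case and $y_n=\alpha_n^{-1}(y)$ in the second gives $\liminf T_n\ge w(y)$. Hence $T_n\to\tau$. □

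*Proof of Corollary 2.1.* (i) Let $u<w$. Applying Lemmas 2.1 and 2.2 at a point $v\in(u,w)$ gives $G(u)\le G_0(u)\le G(w)$. So $G$ and $G_0$ have the same one-sided limits.

Let $Q\in\mathcal Q$ have density $p$. Jensen's inequality gives $Q(f-\ln p)\le\ln Q(e^f/p)\le\Lambda(f)$, so $J(Q)\le Q(\ln p)$. Conversely, the bounded function $f=\ln(p+\varepsilon)$ gives $J(Q)\ge Q(\ln p)-\ln(1+\varepsilon)$ for every $\varepsilon>0$. Hence $J(Q)=Q(\ln p)$.

(ii) We may assume that $c:=G(u-)<\infty$. Choose $l_k$ with $J(l_k)\le c+1/k$ and $D(F_{l_k}^*)\ge u-1/k$. If $N(f)<1$, then $Ee^{|f(X)|}\le4$, so $|l_k(f)|\le c+1+\ln4$. By the Banach–Alaoglu theorem, $(l_k)$ has a weak-star cluster point $l\in\mathcal L^*$, and $J(l)\le c$ by (2.1).

Along a subsequence, $l_k(h_i)\to l(h_i)$ for each of the countably many functions $h_i$ in the proof of Lemma 2.1. Lemmas 4.1 and 4.2 give $D(F_l^*)\ge u$, so $G(u)\le c$. The last assertion now follows from Lemma 2.2. □
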